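\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\pen}{pen}

\title{An Elementary Proof of the Parameter Estimation Bound for Ivy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ivy builds an instrumental variable (IV) out of many candidates, some of them invalid or mutually dependent. It learns their dependency graph with a convex program and then estimates their accuracies. The main theorem of Kuang et al.\ (2020) bounds the error in these accuracies. Its proof imports a graph recovery theorem that rests on a primal--dual witness and on matrix concentration. We give a short proof that imports neither. Comparing the objective at the estimate with its value at the truth shows that the graph is recovered whenever the sample covariance lies in an explicit Frobenius ball. Chebyshev's inequality does the rest. The proof needs no irrepresentability condition and bounds the unconditional expected error. It also shows that one of the theorem's two size hypotheses is enough.
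\end{abstract}

\section{Introduction}
An instrumental variable makes it possible to estimate a causal effect despite unobserved confounding. In Mendelian randomization one usually has many imperfect \emph{IV candidates} instead of one good instrument. Ivy \citep{Kuang20} treats the candidates $w_1,\dots,w_m$ as noisy readings of a latent IV $z$. Its central statistical task is to estimate the accuracies $\mu^*=\E[wz]$ from $n$ samples of $w$, without knowing which candidates are valid or which depend on each other.

The main guarantee for this task is Theorem~1 of \citet{Kuang20}. It says that, for suitable constants, if $m>c_0$ and $n>c_1d^2m$, then with probability at least $1-1/m$,
\begin{equation}\label{eq:source}
\E\norm{\hat\mu-\mu^*}\le \frac{16\,m^{5/2}}{R_{\min}}\,\norm{M^\dagger}\sqrt{\frac{2\pi}{n}}.
\end{equation}
Here $d$ is the largest dependency degree, $R_{\min}$ is the smallest correlation between valid candidates, and $M$ is the matrix of the linear system that Ivy solves.

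The difficulty lies in showing that the learned graph is correct. The published proof takes this from \citet{Varma19}, who adapt the primal--dual witness analysis of \citet{Chandrasekaran12} and \citet{Wu17}. We prove it directly, using two observations. Ivy thresholds the solution of its convex program, so that solution only has to be close to the truth; its support and rank do not matter. Also, the error never exceeds $2\sqrt m$, so a second-moment bound on the failure probability suffices. Specifically,
\begin{itemize}
\item We replace the witness by one inequality for the penalty (Lemma~\ref{lem:pen}). For the right weight, two $\ell_1$ terms in it cancel exactly.
\item We deduce a deterministic guarantee that the valid candidates and their dependencies are recovered (Lemmas~\ref{lem:stable} and~\ref{lem:graph}).
\item We obtain \eqref{eq:source} for the same algorithm, under weaker assumptions and with a smaller constant (Theorem~\ref{thm:main}).
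\end{itemize}
The proof uses only basic linear algebra and Chebyshev's inequality.

\section{Background}
Ivy first synthesizes a summary IV and then passes it to a causal effect estimator. The bound \eqref{eq:source} concerns the synthesis phase, and so does this paper. \citet{Kuang20} also give a downstream bound for the Wald estimator and a bound for misspecified graphs, which we do not revisit.

Synthesis relies on the fact that the inverse covariance of the candidates is a sparse matrix minus a rank-one matrix \citep{Varma19}. The sparse part records the dependencies, and the rank-one part determines which candidates are valid. The two parts can be separated if the rank-one part is spread over many coordinates. This is the \emph{rank--sparsity incoherence} of \citet{Chandrasekaran11}.

\section{Parameter Estimation With Ivy}
We set up the model, list the assumptions, recall the algorithm, and state the result. The proofs are in Appendix~\ref{app:theory}.

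\subsection{Problem Setup}
\paragraph{Notation}
We write $\norm{\cdot}$ for the Euclidean or spectral norm, and $\norm{\cdot}_F$ and $\norm{\cdot}_*$ for the Frobenius and nuclear norms. The norms $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$ are entrywise. From now on $\mu=\mu^*$ and $R=R_{\min}$.

\paragraph{Model}
Let $V\subseteq[m]$ index the valid candidates. Let $E$ be a set of edges within $V$, of maximum degree $d$, and $E'$ a set of edges within $[m]\setminus V$. We observe $n$ independent copies of $w$, where $(w,z)\in\{\pm1\}^{m+1}$ has law
\begin{equation}\label{eq:ising}
\prob(w,z)\propto\exp\Big(\theta_z z+\sum_{i\in V}\theta_iw_iz+\sum_{\{i,j\}\in E\cup E'}\theta_{ij}w_iw_j\Big).
\end{equation}

Put $a=zw$, so that $w_iw_j=a_ia_j$. In the variables $(a,z)$, the density is a product of a function of $z$, an even function of $a_{[m]\setminus V}$, and one function for each connected component of $(V,E)$. These groups of variables are therefore independent, and $\mu=\E a$ vanishes outside $V$. Let $O=\E[ww^T]=\E[aa^T]$, and let $\Omega$ be the set of unordered pairs of valid candidates in different components. Then
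\begin{equation}\label{eq:product}
O_{ij}=\mu_i\mu_j\qquad\text{for }\{i,j\}\in\Omega.
\end{equation}
Define $M=M_\Omega$ by $(Mx)_{\{i,j\}}=x_i+x_j$ for $x\in\mathbb R^V$ and $\{i,j\}\in\Omega$.

The matrix $K=\Cov(a)^{-1}$ exists because $a$ has full support. It is block diagonal along the groups above. Put
\[
v=\operatorname{Var}(z),\qquad g=1+v\mu^TK\mu,\qquad \ell=\sqrt{v/g}\,K\mu .
\]
Since $\E w=(\E z)\mu$, the covariance $\Sigma=\Cov(w)$ satisfies
\begin{equation}\label{eq:decomp}
\Sigma=K^{-1}+v\mu\mu^T,\qquad \Sigma\ell=\sqrt{vg}\,\mu,\qquad \Sigma^{-1}=K-\ell\ell^T .
\end{equation}
The last two identities follow from the first by multiplying out.

\subsection{Assumptions}
Let $J$ be the $0/1$ matrix marking the nonzero entries of $K$. Put $D=\norm{J}$, $u=\ell/\norm{\ell}$ and $\rho=\norm{u}_\infty$. We assume:
\begin{itemize}
\item[(A1)] $|V|\ge m/2$, and $(V,E)$ is a disjoint union of at least three cliques.
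\item[(A2)] $R:=\min_{i,j\in V}O_{ij}>0$ and $\sum_{i\in V}\mu_i>0$.
\item[(A3)] $K_{\min}:=\min_{\{i,j\}\in E}|K_{ij}|>0$, with $K_{\min}=\infty$ if $E$ is empty.
\item[(A4)] $D\rho\le 1/12$.
\end{itemize}
All four follow from the assumptions of \citet{Kuang20}; see Appendix~\ref{app:assumptions}.

The graph $(V,\Omega)$ is connected. By \eqref{eq:product} and (A2), the valid $\mu_i$ thus share a sign, which is positive. The lowest accuracy $C_{\min}=\min_{i\in V}\mu_i$ satisfies $R\le C_{\min}\le1$.

\subsection{Algorithmic Framework}
Let $\bar w$ and $\hat O$ be the sample means of $w$ and $ww^T$, and let $\hat\Sigma=\hat O-\bar w\bar w^T$. Ivy takes four tuning parameters $\lambda,\gamma,T_1,T_2$.

\paragraph{Step 1: Learn the Graph.}
Let $\pen(S,L)=\gamma\norm{S}_1+\norm{L}_*$. Choose symmetric $(\hat S,\hat L)$ to minimize
\[
F(S,L)=\tfrac12\tr\big((S-L)\hat\Sigma(S-L)\big)-\tr(S-L)+\lambda\pen(S,L)
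\]
subject to $L\succeq0$ and $S-L\succ0$. Let $\hat\ell$ minimize $\norm{\hat L-xx^T}_F$ over $x$. Set
\[
\hat V=\{j:|(\hat\Sigma\hat\ell)_j|\ge T_1\},\qquad
\hat E=\big\{\{i,j\}\subseteq\hat V: i\ne j,\ |\hat S_{ij}|>T_2\big\}.
\]

\paragraph{Step 2: Learn the Accuracies.}
Form $\hat\Omega$ from $(\hat V,\hat E)$. On $\hat V$, set
\[
|\hat\mu|=\min\Big\{1,\ \exp\Big(M_{\hat\Omega}^\dagger\,\big(\log|\hat O_{ij}|\big)_{\{i,j\}\in\hat\Omega}\Big)\Big\}
\]
coordinatewise. The signs of these $\hat O_{ij}$ fix the relative signs of the $\hat\mu_i$, and $\sum_i\hat\mu_i>0$ fixes the overall sign. Set $\hat\mu_i=0$ outside $\hat V$.

\paragraph{Conventions}
The clipping at $1$ is from \citet[Appendix~B.1]{Kuang20}. If a step is undefined, the output may be any point of $[-1,1]^m$. The printed algorithm thresholds $\hat S_{ij}$ rather than $|\hat S_{ij}|$. That rule presumes $K_{ij}>0$ on $E$, in which case our proof covers it unchanged. Of the optimizer we use only
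\begin{equation}\label{eq:opt}
\hat L\succeq0\qquad\text{and}\qquad F(\hat S,\hat L)\le F(K,\ell\ell^T).
\end{equation}
This holds because $(K,\ell\ell^T)$ is feasible. If the minimum is not attained, any pair satisfying \eqref{eq:opt} will do.

\subsection{Theoretical Analysis}
Our constants are built from a conditioning parameter $\kappa\ge1$ and a signal strength $\eta$:
\[
\kappa=\max\{\norm{K},\norm{K^{-1}}\},\quad \sigma=\norm{\ell}^2,\quad
\eta=\min\big\{K_{\min},\sqrt{v\sigma/\kappa}\big\},\quad A=\frac{1620\,\kappa^4}{\eta}.
\]
The original theorem leaves the tuning unspecified. As in \citet{Varma19}, ours depends on population quantities. Put
\[
h=\min\{D,\sqrt{m/D}\},\qquad r=\frac{R}{Ah},\qquad \Lambda=9\rho\sqrt{mD},
\]
and take
\begin{equation}\label{eq:tuning}
\gamma=3\rho,\qquad \lambda=\kappa r/\Lambda,\qquad T_1=\tfrac12\sqrt{vg}\,C_{\min},\qquad T_2=\eta/2.
\end{equation}

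\begin{theorem}\label{thm:main}
Assume (A1)--(A4) and run Ivy with the tuning \eqref{eq:tuning}. Let $c_0=A^6$ and $c_1=A^{12}/R^2$. If $m\ge c_0$ \textbf{or} $n\ge c_1m$, then
\[
\E\norm{\hat\mu-\mu}\le\frac{20\,m^{5/2}}{R\sqrt n}\,\norm{M^\dagger}.
\]
\end{theorem}

\paragraph{Remark}
Theorem~\ref{thm:main} implies the original statement. Conditioning on an event of probability at least $1-1/m$ at most doubles the expectation, and $40<16\sqrt{2\pi}$. So \eqref{eq:source} holds both unconditionally and given any such event. Corollary~\ref{cor:hp} covers the reading in which the expectation is dropped.

The constant $c_0$ depends only on $\kappa,\sigma,K_{\min}$ and $v$. Since $m\ge c_0$ suffices alone, the original statement holds with this $c_0$ for every choice of $c_1$, including the one in the appendix of \citet{Kuang20}. Alternatively, for $d\ge1$ it holds with our $c_1$ and no threshold on $m$.

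\section{Conclusion}
The estimation bound for Ivy follows from one comparison of objective values and one second-moment estimate. The thresholds already in the algorithm turn approximate recovery of the two matrices into exact recovery of the graph. We have not optimized the constants, and we do not address data-driven tuning.

\appendix
\section*{Appendix}
Appendix~\ref{app:related} discusses earlier work. Appendix~\ref{app:theory} checks the assumptions and proves Theorem~\ref{thm:main} through a bound valid for every sample size.

\section{Related Work}\label{app:related}
\subsection{Overview}
Several ingredients come from \citet{Kuang20}, who adapt \citet{Ratner19}: the variables $a_i$, the identity \eqref{eq:product}, the use of triangles to show that $M$ has full column rank, and the perturbation of the log-linear system. \citet{Fu20} analyze a closed-form estimator based on the same identity, but assume that the graph is given.

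\citet[Corollary~3]{Chandrasekaran11} prove noiseless sparse-plus-low-rank recovery under a condition of the same form as (A4). \citet{Hsu10} prove stability under noise with weaker incoherence. Both construct dual certificates. The graph recovery results of \citet{Chandrasekaran12}, \citet{Wu17}, \citet{Varma19} and \citet{Peng26} use primal--dual witnesses.

Comparing objective values is the standard ``basic inequality'' of Lasso theory \citep{Bickel09}. \citet{Agarwal12} apply it to matrix decomposition with an added spikiness constraint, which Ivy's program lacks. \citet{Meng14} and \citet{Yu26} apply it to the Gaussian likelihood, assuming an incoherence condition on the Fisher information. \citet{Peng26} also give Frobenius bounds without irrepresentability in a Gaussian setting. Lemma~\ref{lem:pen} is in the spirit of the null space conditions of compressed sensing \citep[see][]{Oymak11}. Our contribution is its short derivation from (A4), and the observation that it and a second moment suffice for \eqref{eq:source}.

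\subsection{Method Comparison}
The original proof is the only earlier proof of \eqref{eq:source} that we know. Table~\ref{tab:compare} compares it with ours.

\begin{table}[h]
\centering
\begin{tabular}{p{0.2\linewidth}p{0.38\linewidth}p{0.3\linewidth}}
\hline
Step & \citet{Kuang20} & This paper\\
\hline
Sparsity of $K$ & Cited theorem on discrete graphical models & Independence of the blocks of $a$\\
Convex program & Cited witness analysis & Lemmas~\ref{lem:pen} and~\ref{lem:stable}\\
Its hypotheses & Irrepresentability and incoherence & Incoherence\\
Sampling error & Matrix concentration & Entrywise variances\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab:compare}
\end{table}

\section{Extended Theoretical Results}\label{app:theory}

\subsection{Assumptions}\label{app:assumptions}
We check that we assume no more than \citet{Kuang20}. The proof of Theorem~\ref{thm:main} does not use this subsection.

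Conditions (A1) and (A2) are in their Appendices~B.2 and~B.4. Since $\Cov(w,z)=v\mu$, \eqref{eq:decomp} and the Schur complement formula identify $K$ with their $K_O$, the $w$-block of $\Cov((w,z))^{-1}$. So (A3) is the premise of their Appendix~B.1 that zeros of $K_O$ are non-edges.

For (A4), let $\mathcal S$ be the space of matrices supported on the support of $K$, and let $\mathcal T=\{ux^T+yu^T:x,y\in\mathbb R^m\}$. They assume, for some $\nu\in(0,1/2)$, that
\[
\max_{N\in\mathcal S,\ \norm{N}_\infty\le1}\norm{N}\ \cdot \max_{N\in\mathcal T,\ \norm{N}\le1}\norm{N}_\infty\ \le\ \frac12\Big(\frac{\nu\alpha}{(2-\nu)\beta}\Big)^2 .
\]
Their $\alpha$ is a minimum and their $\beta$ a maximum over test matrices. The test matrix $I\in\mathcal S$ gives $\alpha\le\norm{\Sigma}_\infty\le\norm{\Sigma}\le\beta$, so the right side is at most $1/18$. The choices $N=J$ and $N=\frac12(ue_i^T+e_iu^T)$ show that the left side is at least $D\rho$. This gives (A4).

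Finally, let $\psi_1$ and $\psi_m$ be the largest and smallest eigenvalues of $\Sigma$. By \eqref{eq:decomp}, $\kappa\le\max\{\psi_1,\psi_m^{-1}+\sigma\}$. Thus $A$ is bounded in terms of $\psi_1,\psi_m,\sigma$ and the smallest nonzero entry of $K$, which all enter their $c_1$, together with $v=1-(\E z)^2$, which they take as known.

\subsection{Extension and Proof of Theorem~\ref{thm:main}}

\begin{theorem}\label{thm:ext}
Assume (A1)--(A4) and use the tuning \eqref{eq:tuning}. For every $n\ge1$,
\[
\E\norm{\hat\mu-\mu}\le\frac{2m\norm{M^\dagger}}{R\sqrt n}+2\sqrt m\,\min\{1,t^2\},
\qquad\text{where } t=\frac{3Ahm}{R\sqrt n}.
\]
\end{theorem}

For a fixed model and large $n$ the first term dominates. It is smaller than \eqref{eq:source} by a factor of order $m^{3/2}$.

We use the following bounds without further comment. Since $\rho\ge m^{-1/2}$ and $1\le D\le m$, we have $\Lambda\ge9$ and $h\ge1$. Since $K\succ\ell\ell^T$, we have $\sigma\le\kappa$, so $\eta\le\sqrt v\le1$. Hence $r\le\min\{R/2,1/(2\kappa)\}$.

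The first lemma says that moving away from the true decomposition raises the penalty, unless $S-L$ moves too.

\begin{lemma}\label{lem:pen}
Let $S$ be symmetric and $L\succeq0$. Put $\Delta_S=S-K$, $\Delta_L=L-\ell\ell^T$ and $W=\Delta_S-\Delta_L$. Then
\[
\pen(S,L)-\pen(K,\ell\ell^T)\ \ge\ \tfrac12\norm{\Delta_L}_*-\Lambda\norm{W}_F .
\]
\end{lemma}

\begin{proof}
Let $P=I-uu^T$ and write
\[
\Delta_L=P\Delta_LP+P\Delta_Luu^T+uu^T\Delta_L .
\]
The first term equals $PLP\succeq0$, so its nuclear norm is its trace, $\tr\Delta_L-u^T\Delta_Lu$. Each of the other two has nuclear norm at most $\norm{\Delta_Lu}$. Hence $\norm{\Delta_L}_*\le\tr\Delta_L+3\norm{\Delta_Lu}$. Moreover
\[
\norm{\Delta_Lu}\le\norm{\Delta_Su}_1+\norm{Wu}\le\rho\norm{\Delta_S}_1+\norm{W}_F .
\]
Therefore
\begin{equation}\label{eq:nuc}
\norm{L}_*-\norm{\ell\ell^T}_*=\tr\Delta_L\ \ge\ \norm{\Delta_L}_*-3\rho\norm{\Delta_S}_1-3\norm{W}_F .
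\end{equation}

Next let $Z_{ij}=J_{ij}\operatorname{sgn}((\Delta_S)_{ij})$, so that $\langle Z,\Delta_S\rangle$ is the $\ell_1$ mass of $\Delta_S$ on the support of $K$. Since $|Z_{ij}|\le J_{ij}$, we have $\norm{Z}\le D$ and $\norm{Z}_F^2\le\mathbf 1^TJ\mathbf 1\le mD$. The triangle inequality and $\Delta_S=\Delta_L+W$ give
\begin{equation}\label{eq:l1}
\begin{aligned}
\norm{S}_1-\norm{K}_1&\ge\norm{\Delta_S}_1-2\langle Z,\Delta_S\rangle\\
&\ge\norm{\Delta_S}_1-2D\norm{\Delta_L}_*-2\sqrt{mD}\,\norm{W}_F .
\end{aligned}
\end{equation}
Add $\gamma=3\rho$ times \eqref{eq:l1} to \eqref{eq:nuc}. The terms in $\norm{\Delta_S}_1$ cancel, leaving the lower bound
\[
(1-6\rho D)\norm{\Delta_L}_*-\big(3+6\rho\sqrt{mD}\big)\norm{W}_F .
\]
The claim follows from (A4) and $\rho\sqrt{mD}\ge1$.
\end{proof}

The quadratic loss keeps $S-L$ from moving far, so both matrices stay close to the truth.

\begin{lemma}\label{lem:stable}
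If $\norm{\hat\Sigma-\Sigma}_F\le r$, then $\norm{\hat S-K}_F$ and $\norm{\hat L-\ell\ell^T}_F$ are at most $\varepsilon:=9\kappa^2\Lambda r$.
\end{lemma}

\begin{proof}
Use the notation of Lemma~\ref{lem:pen} for $(\hat S,\hat L)$, and let $\omega=\norm{W}_F$. By \eqref{eq:decomp}, $\hat S-\hat L=\Sigma^{-1}+W$ and $\Sigma\succeq I/\kappa$. In particular $\hat\Sigma\succeq I/(2\kappa)$. From $(K,\ell\ell^T)$ to $(\hat S,\hat L)$, the unpenalized part of $F$ changes by
\[
\tfrac12\tr(W\hat\Sigma W)+\tr\big(W(\hat\Sigma-\Sigma)\Sigma^{-1}\big)\ \ge\ \frac{\omega^2}{4\kappa}-\kappa r\omega .
\]
Combining this with \eqref{eq:opt}, Lemma~\ref{lem:pen} and $\lambda\Lambda=\kappa r$ gives
\[
0\ \le\ \frac\lambda2\norm{\Delta_L}_*\ \le\ 2\kappa r\omega-\frac{\omega^2}{4\kappa}\ \le\ 4\kappa^3r^2 .
\]
Hence $\omega\le8\kappa^2r$ and $\norm{\Delta_L}_F\le\norm{\Delta_L}_*\le8\kappa^2\Lambda r$. Finally, $\norm{\Delta_S}_F\le\norm{\Delta_L}_F+\omega\le\varepsilon$.
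\end{proof}

Next we check that an error of size $\varepsilon$ does not affect the thresholding.

\begin{lemma}\label{lem:graph}
If $\norm{\hat\Sigma-\Sigma}_F\le r$, then $\hat V=V$ and $\hat E=E$.
\end{lemma}

\begin{proof}
\emph{Size of $\varepsilon$.}
By (A3), each clique of $(V,E)$ gives an all-ones block of $J$, so its size is at most $D$. By (A4), $D\le\sqrt m/12\le m/4$. Thus at least $m/4$ valid candidates $j$ lie outside the clique of the least accurate one. Each has $\mu_jC_{\min}\ge R$ by \eqref{eq:product}, so $\norm{\mu}\ge R\sqrt m/(2C_{\min})$.

The block structure gives $\norm{K\mu}_\infty\le\kappa\sqrt D$, while $\norm{K\mu}\ge\norm{\mu}/\kappa$. So $\rho\le\kappa^2\sqrt D/\norm{\mu}$, and therefore $\Lambda\le18\kappa^2DC_{\min}/R$. Also $\Lambda\le\sqrt{m/D}$ by (A4). As $C_{\min}\ge R$, these bounds give $\Lambda\le18\kappa^2hC_{\min}/R$. Hence
\begin{equation}\label{eq:eps}
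\varepsilon\le162\,\kappa^4C_{\min}/A=\eta\,C_{\min}/10 .
\end{equation}

\emph{Valid candidates.}
By its definition, $\hat\ell$ satisfies $\norm{\hat L-\hat\ell\hat\ell^T}_F\le\norm{\hat L-\ell\ell^T}_F\le\varepsilon$. Its sign does not affect $\hat V$, so assume $\hat\ell^T\ell\ge0$. Put $p=\hat\ell-\ell$ and $q=\hat\ell+\ell$, so that $\norm{q}^2\ge\sigma$. Then
\[
4\varepsilon^2\ge\norm{\hat\ell\hat\ell^T-\ell\ell^T}_F^2=\tfrac14\norm{pq^T+qp^T}_F^2\ge\tfrac12\norm{p}^2\norm{q}^2 .
\]
By \eqref{eq:eps}, $\norm{p}\le3\varepsilon/\sqrt\sigma\le0.3\,C_{\min}\sqrt{v/\kappa}$. In particular $r\norm{\hat\ell}\le2r\sqrt\kappa\le\varepsilon$.

Row $j$ of $\Sigma$ has squared norm at most $\norm{\Sigma}\Sigma_{jj}\le\kappa+v\norm{\mu}^2\le\kappa g$. Writing $\hat\Sigma\hat\ell-\Sigma\ell=\Sigma p+(\hat\Sigma-\Sigma)\hat\ell$ and using \eqref{eq:decomp}, we get
\[
\norm{\hat\Sigma\hat\ell-\sqrt{vg}\,\mu}_\infty\le\sqrt{\kappa g}\,\norm{p}+\varepsilon\le0.4\sqrt{vg}\,C_{\min}<T_1 .
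\]
The entries of $\sqrt{vg}\,\mu$ are at least $2T_1$ on $V$ and zero elsewhere. Thus $\hat V=V$.

\emph{Dependencies.}
For distinct $i,j\in V$, the entry $|K_{ij}|$ is at least $\eta=2T_2$ on $E$ and zero off $E$. Since $\norm{\hat S-K}_\infty\le\varepsilon<T_2$, we get $\hat E=E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Let
\[
\delta=\norm{\hat O-O}_F+2\sqrt m\,\norm{\bar w-\E w}.
\]
Since $\norm{\bar w}$ and $\norm{\E w}$ are at most $\sqrt m$, we have $\norm{\hat\Sigma-\Sigma}_F\le\delta$. Each entry of $\hat O$ and $\bar w$ is an average of $n$ independent signs, so it has variance at most $1/n$. Hence $\E\norm{\hat O-O}_F^2\le m^2/n$ and $\E\delta^2\le9m^2/n$. By Chebyshev's inequality, $\prob(\delta>r)\le\min\{1,t^2\}$.

Suppose $\delta\le r$. Then $\hat V=V$ and $\hat\Omega=\Omega$ by Lemma~\ref{lem:graph}. Also $\hat O_{ij}\ge R/2$ on $\Omega$, so Step~2 makes every sign positive, which is correct. By (A1), every $i\in V$ lies in a triangle $\{i,j,k\}$ of $\Omega$, and
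\[
2x_i=(x_i+x_j)+(x_i+x_k)-(x_j+x_k).
\]
So $M$ is injective, and \eqref{eq:product} gives $\log\mu_V=M^\dagger(\log O_{ij})_\Omega$. The map $x\mapsto\min\{1,e^x\}$ is $1$-Lipschitz, and $\log$ is $(2/R)$-Lipschitz on $[R/2,\infty)$. Therefore
\begin{equation}\label{eq:good}
\norm{\hat\mu-\mu}\le\frac{2\norm{M^\dagger}}{R}\,\norm{\hat O-O}_F\qquad\text{whenever }\delta\le r .
\end{equation}
When $\delta>r$, use $\norm{\hat\mu-\mu}\le2\sqrt m$. Taking expectations proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $h^3\le D\cdot(m/D)=m$. If $m\ge A^6$, then $Ah\le\sqrt m$, so
\[
\min\{1,t^2\}\le t\le\frac{3m^{3/2}}{R\sqrt n}.
\]
Otherwise $Ah\le A^3$, and the hypothesis gives $R\sqrt n\ge A^6\sqrt m$, so
\[
t^2\le\frac{9A^6m^2}{R^2n}\le\frac{9m^{3/2}}{R\sqrt n}.
\]
In both cases Theorem~\ref{thm:ext} yields
\[
\E\norm{\hat\mu-\mu}\le\frac{2m\norm{M^\dagger}+18m^2}{R\sqrt n}.
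\]
The columns of $M$ have norm at most $\sqrt m$ and $M^\dagger M=I$, so $1\le\sqrt m\,\norm{M^\dagger}$. The numerator is therefore at most $20\,m^{5/2}\norm{M^\dagger}$.
\end{proof}

\subsection{High-Probability Version}
The same deterministic bounds control the error itself, and not only its mean.

\begin{corollary}\label{cor:hp}
In the setting of Theorem~\ref{thm:ext}, there are constants $c_0'=c_0'(A)$ and $c_1'=c_1'(A,R)$ with the following property. If $m\ge c_0'$ or $n\ge c_1'm$, then with probability at least $1-1/m$, the error $\norm{\hat\mu-\mu}$ is at most the right side of \eqref{eq:source}.
\end{corollary}

\begin{proof}
Let $b=\sqrt{2\log(2m^3)}\le m^{3/2}$. By Hoeffding's inequality, an average of $n$ independent signs deviates from its mean by more than $b/\sqrt n$ with probability at most $2e^{-b^2/2}=m^{-3}$. The entries of $\hat O$ and $\bar w$ comprise at most $m^2$ distinct averages. So $\delta\le3mb/\sqrt n$ with probability at least $1-1/m$. We work on this event.

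If $\delta\le r$, the claim follows from \eqref{eq:good}. If $\delta>r$, then
\[
\norm{\hat\mu-\mu}\le\frac{2\sqrt m\,\delta}{r}\le\frac{6Ab\,m^{7/3}\norm{M^\dagger}}{R\sqrt n}.
\]
This suffices when $Ab\le m^{1/6}$, which holds for all $m$ beyond some $c_0'(A)$. For the finitely many $m<c_0'$, choose $c_1'$ so that $n\ge c_1'm$ forces $3mb/\sqrt n\le R/(Am^{1/3})\le r$. Then the second case does not occur.
\end{proof}

\paragraph{Remark}
The argument also shows that the graph is recovered with probability at least $1-1/m$ once $n\ge18(Ahm/R)^2\log(2m^3)$. We do not claim graph recovery from a number of samples linear in $m$, and \eqref{eq:source} does not require it. The original proof does not give this at fixed accuracies either: its expression for $c_1$ is at least a constant times $\psi_1^4$, and $\psi_1\ge vC_{\min}^2m/2$.

\end{document}
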